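# EXACT TRUNCATION OF CAUSAL LINEAR PROCESSES: FINITARY CODINGS AND MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary process is finitary if it can be generated from an i.i.d. sequence so that each observation is determined exactly by a finite random window. We consider causal linear processes $X_t=\sum_{r\ge0}a_rZ_{t-r}$ whose i.i.d. innovations have a lower semicontinuous density. If the innovations have an exponential moment, every absolutely summable filter is shown to give a finitary process. Nothing is assumed about the zeros of the transfer function, and the process need not be strongly mixing. If the coefficients are eventually monotone, the process is finitary if and only if $E\exp\{\theta\sum_r\min(1,|a_rZ_0|)\}<\infty$ for some $\theta>0$. For such coefficients, this is also equivalent to exponential concentration of statistics with bounded differences, and to exponential $L_1$ consistency of kernel density estimators.

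*Key words and phrases:* Linear process, finitary coding, truncation, noninvertible filter, concentration, density estimation.

## 1. Introduction

Nonparametric theory for time series usually compares the sample with independent or finitely dependent variables. Mixing conditions supply one such comparison. For linear processes, the criteria of Gorodetskii (1977), Withers (1981) and Pham and Tran (1985) restrict the zeros of the transfer function. Hallin and Tran (1996) stressed that this restriction is hard to verify, and that mixing can fail without it, even for Gaussian innovations and rapidly decreasing coefficients. They compared the process instead with a $q$-dependent truncation having the same marginal law.

That truncation is close to the process but in general never equal to it. The comparison therefore needs a Lipschitz kernel and a bandwidth tied to the decay of the coefficients. Wu and Mielniczuk (2002) removed the tie from the pointwise central limit theorem by a martingale argument. We ask whether the truncation itself can be made exact. If so, it applies to all measurable statistics at once.

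Our setting is a causal linear process
$$X_t=\sum_{r=0}^\infty a_rZ_{t-r},\qquad a_0\neq0, \tag{1.1}$$
where the $Z_t$ are i.i.d. and the series converges almost surely. We want to generate $\{X_t\}$ from some other i.i.d. sequence $\{\omega_t\}$, by a time-invariant rule which finds the exact value of $X_t$ after reading finitely many $\omega_s$. Such a process is called a finitary factor of an i.i.d. process, or simply *finitary*. It coincides with a finitely dependent process outside a sparse and finitely dependent set of times. Formula (1.1) is not such a rule unless the moving average has finite order.

Section 2 gives the definitions and auxiliary lemmas. Our theorems on linear processes assume that $Z_0$ has a lower semicontinuous density. Section 3 proves the main result, Theorem 3.1: the process is finitary under one moment condition linking the innovations to the coefficients. The condition holds whenever $\sum|a_r|<\infty$ and $Z_0$ has an exponential moment. The function $a(z)=\sum a_rz^r$ may have infinitely many zeros inside the unit circle and on it, and zeros on the circle may have infinite order. Section 4 deduces concentration inequalities and the exponential $L_1$ consistency of kernel estimators, for any probability kernel and under the bandwidth conditions of the independent case.

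Section 5 treats necessity. Each condition below is necessary and sufficient for $\{X_t\}$ to be finitary.

| Coefficients | Condition, for some $\theta>0$ |
|---|---|
| eventually monotone | $E\exp\{\theta\sum_r\min(1,\lvert a_rZ_0\rvert)\}<\infty$ |
| $\lvert a_r\rvert\asymp r^{-\gamma}$, $\gamma>1$, any signs | $E\exp(\theta\lvert Z_0\rvert^{1/\gamma})<\infty$ |
| causal ARMA, not a finite moving average | $E\lvert Z_0\rvert^\theta<\infty$ |

In these cases the decay of the coefficients has to be balanced against the tails of the innovations, and no bandwidth enters the criterion.

Finitary codings are known for ergodic countable Markov chains with exponential return times (Rudolph (1982), Angel and Spinka (2021)), for discrete chains whose transition probabilities depend weakly on the remote past (Comets *et al.* (2002)), and for finitely dependent processes (Spinka (2020)). The closest work in spirit is Spinka (2025), where exponential moments govern finitary codings of unions of independently selected finite sets. These results do not cover (1.1), which is real-valued, in general not Markov, and possibly not mixing.

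That finitary processes obey exponential laws of large numbers is due to Marton and Shields (1994); see also Bosco *et al.* (2010) and Steif (2026). Section 4 adapts this known principle. Chazottes *et al.* (2026) and Briceño *et al.* (2026) study concentration and central limit theorems once a coding is given. Our contribution is the construction of the coding, and the criteria for its existence.

The construction has three parts. A Banach algebra argument shows that a small random correction of the filter gives it finite, though unbounded, length. Large innovations are then generated from exponential "budgets", so that their total influence from the remote past can be bounded by looking at a finite window. Finally, the remaining uncertainty is removed by rounding to randomly shifted lattices.

The last part borrows three ideas: dithered rounding (Schuchman (1964), used for exact simulation by Wilson (2000)), modulo precoding (Tomlinson (1971), Harashima and Miyakawa (1972)), and the upper and lower processes of Propp and Wilson (1996) and Häggström and Nelander (1998).

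We put $a_r=0$ for $r<0$. The letters $c$ and $C$ denote positive constants which may vary. Relations between random variables hold almost surely.

## 2. Preliminaries

The *source* is an i.i.d. sequence $\{\omega_t\}$, each $\omega_t$ consisting of countably many independent uniform variables. A *fresh* variable is one obtained by adjoining a further independent component to every $\omega_t$. All processes, random sets and random matrices constructed below are shift-equivariant functions of the source, and hence stationary. Let $\mathcal F_m=\sigma(\omega_s:|s|\le m)$.

A random element $\xi$ is *finitary* if there are events $\Omega_m\in\mathcal F_m$ with $P(\bigcup\Omega_m)=1$, and $\mathcal F_m$-measurable elements $\xi_m$, such that $\xi=\xi_m$ on $\Omega_m$. We may take the $\Omega_m$ increasing. The first $m$ for which $\Omega_m$ occurs is the *coding radius*.

A process or random set on the source is finitary if each of its coordinates is. The process (1.1) is called finitary if it has the law of such a process. Two rules follow from the definition.

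(F1) A measurable function of finitely many finitary elements is finitary.

(F2) If countably many finitary events cover the space almost surely, and on each of them $\xi$ equals some finitary element, then $\xi$ is finitary.

A real variable is *approximable* if for every $\eta>0$ it lies almost surely within $\eta$ of some finitary variable. Approximable variables form a linear space, closed under uniform limits and under multiplication by bounded finitary variables. In particular:

(F3) A series of approximable variables dominated by a summable sequence of constants is approximable.

For $x\ge0$ and integers $\ell\ge0$, define
$$\Lambda_\ell(x)=\sum_{r\ge0}\min\Big\{1,\;x\max_{0\le j\le\ell}|a_{r-j}|\Big\},\qquad \Lambda=\Lambda_0 .$$
Put also $\bar a_r=\sup_{j\ge r}|a_j|$ and $\bar\Lambda(x)=\sum_{r\ge0}\min(1,x\bar a_r)$. These functions are nondecreasing and subadditive, and
$$\Lambda_\ell\le\ell+\bar\Lambda,\qquad \Lambda_\ell\le(\ell+1)\Lambda. \tag{2.1}$$

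**ASSUMPTION 1.** $Z_0$ has a lower semicontinuous density $p$.

**ASSUMPTION 2.** There is a $\theta>0$ such that $E\exp\{\theta\Lambda_\ell(|Z_0|)\}<\infty$ for every $\ell$.

Every almost everywhere continuous density has a lower semicontinuous version. Assumption 1 therefore covers uniform and exponential laws, and also the laws with integrable characteristic function used by Hallin and Tran (1996).

Assumption 2 implies that $\sum|a_r|<\infty$ and that (1.1) converges absolutely. By (2.1), it holds under either of the conditions
$$E\exp\{\theta\bar\Lambda(|Z_0|)\}<\infty\quad\text{for some }\theta>0, \tag{2.2}$$
$$\textstyle\sum|a_r|<\infty\quad\text{and}\quad Ee^{\theta|Z_0|}<\infty\quad\text{for some }\theta>0. \tag{2.3}$$
For (2.3), note that $\Lambda(x)/x=\sum\min(1/x,|a_r|)\to0$ as $x\to\infty$.

**LEMMA 2.1.** *Under Assumption 1, there is a random pair $(\hat Z,w)$ with countably many values and $0<w\le1$, such that $\hat Z+wU$ has density $p$ when $U$ is independent and uniform on $[0,1)$.*

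PROOF. On each half-open dyadic interval of length $2^{-n}$, let $p_n$ equal the infimum of $p$ over that interval. Lower semicontinuity gives $p_n\uparrow p$. Thus $p=p_0+\sum(p_{n+1}-p_n)$ is a countable mixture of uniform densities on intervals of length at most one. □

**LEMMA 2.2.** *There are finitary random sets $\mathbb Z=M_0\supset M_1\supset\cdots$ such that the distances between consecutive points of $M_j$ lie in $[2^j,3^j]$.*

PROOF. Give the points of $M_j$ fresh uniform labels. Retain a point if and only if it has no retained neighbour in $M_j$ with a smaller label. This recursion follows decreasing runs of labels. It terminates almost surely, so the retained set $M_{j+1}$ is finitary. No two neighbours are retained, and every rejected point has a retained neighbour. Consecutive retained points are therefore two or three steps apart in $M_j$. □

The intervals $[u,u')$ between consecutive points of $M_j$ will be called *$j$-blocks*.

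The next lemma takes the place of invertibility. Let $\ell^1$ be the space of summable sequences indexed by $\{0,1,\dots\}$, and let $\delta_s$ be the unit sequence at $s$.

**LEMMA 2.3.** *Let $a\in\ell^1$, $a_0\ne0$ and $\epsilon>0$. For all large $L$ there is a nonnegative $h_L\in\ell^1$ with $\|h_L\|_1\le L^{-3}$ and the following property. Every $G\subset\{0,\dots,L-1\}$ has a subset $G'$ with $|G'|\le\epsilon L$ such that, for each $s\in G$,*
$$\delta_s=a*v+g+e, \tag{2.4}$$
*where $v,g,e\in\ell^1$ are real, $g$ is supported on $G'$, and $|e|\le h_L$ coordinatewise.*

PROOF. We may work with complex sequences and take real parts at the end. Regard $\ell^1$ as the Banach algebra of absolutely convergent power series, and let $\mathcal I$ be the closure of the ideal $a*\ell^1$. If $\mathcal I=\ell^1$, then $a$ is invertible and we take $G'=\emptyset$ and $g=e=0$.

Otherwise, let $\zeta$ be the class of the series $z$ in $\mathcal Q=\ell^1/\mathcal I$. The characters of $\ell^1$ are the evaluations on the closed unit disc. Hence the spectrum of $\zeta$ is the compact set
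$$\Sigma=\{z:|z|\le1,\ a(z)=0\}.$$
Its part in the open disc is countable. Its part on the circle has length zero, since $a$ is a nonzero bounded analytic function.

Consequently $\Sigma$ is covered by finitely many open discs with total radius less than $\epsilon/6$. If the closures of two discs meet, replace the two by one disc containing both, with radius at most the sum of their radii. Repeating this, we obtain discs with disjoint closures, centres $z_1,\dots,z_k$ and radii $\rho_1,\dots,\rho_k$, where $\sum\rho_m<\epsilon/6$. We may assume that each disc meets $\Sigma$.

For $s<L$ and $|z-z_m|\le2\rho_m$ we have $|z^s|\le e^{3\rho_mL}$. Let $\phi_{m,s}$ consist of the first $d_m=\lceil5\rho_mL+\sqrt L\rceil$ terms of the Taylor expansion of $z^s$ at $z_m$. By Cauchy's estimates, on $|z-z_m|=\rho_m$,
$$|z^s-\phi_{m,s}(z)|\le2^{1-d_m}e^{3\rho_mL}\le2^{1-\sqrt L}.$$
Define
$$y_s=\sum_{m=1}^k\frac1{2\pi i}\oint_{|z-z_m|=\rho_m}\phi_{m,s}(z)(z-\zeta)^{-1}dz\in\mathcal Q .$$
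By the holomorphic functional calculus, the same formula with $z^s$ in place of $\phi_{m,s}$ gives $\zeta^s$. Therefore $\|\zeta^s-y_s\|\le C2^{-\sqrt L}$, with $C$ independent of $s$ and $L$. Moreover, $y_0,\dots,y_{L-1}$ lie in a space of dimension at most $\sum d_m$, which is at most $\epsilon L$ for large $L$.

Choose $G'\subset G$ so that $\{y_u:u\in G'\}$ is a basis of the span of $\{y_s:s\in G\}$ with determinant of maximal modulus. By Cramer's rule, each $y_s$ with $s\in G$ equals $\sum_{u\in G'}g_uy_u$, where $|g_u|\le1$. Thus
$$x=\zeta^s-\sum_{u\in G'}g_u\zeta^u\quad\text{satisfies}\quad\|x\|\le C(L+1)2^{-\sqrt L}.$$

In the span of $1,\zeta,\dots,\zeta^{L-1}$, choose likewise a basis of unit vectors with maximal determinant (an Auerbach basis). The coordinates of $x$ in this basis have modulus at most $\|x\|$. Lift the basis vectors to sequences $\chi_j\in\ell^1$ of norm at most 2. Then $x$ has a representative $e'$ with
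$$|e'|\le h'_L:=C(L+1)2^{-\sqrt L}\sum_j|\chi_j| .$$
The sequence $h'_L$ does not depend on $(G,s)$, and $\|h'_L\|_1\le L^{-3}/2$ for large $L$.

Finally, $\delta_s-g-e'$ belongs to $\mathcal I$. It can thus be written $a*v+e''$ with $\|e''\|_1$ arbitrarily small. Take $e=e'+e''$, and let $h_L$ be $h'_L$ plus the sum of the sequences $|e''|$ over the finitely many pairs $(G,s)$. □

The last lemma of this section extracts a rare event from exponential variables and restores their law afterwards.

**LEMMA 2.4.** *Let $\beta=(\beta_1,\dots,\beta_n)$ have independent exponential components with rate $\theta$. Let $e_1,\dots,e_n\ge0$ have sum $\lambda>0$, and let $\pi\ge0$ satisfy $\epsilon:=\pi e^{\theta\lambda}\le1/2$. From $\beta$ and an independent uniform variable $U$, one can construct a Bernoulli$(\pi)$ variable $\xi$ and a vector $\beta'$, independent of $\xi$ and distributed as $\beta$, such that*
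$$\beta'_i+\xi e_i\le\beta_i+\frac{2\epsilon e_i}{\theta\lambda},\qquad1\le i\le n .$$

PROOF. Write $\mathbf e=(e_1,\dots,e_n)$. The variable $\tau=\min\{\beta_i/e_i:e_i>0\}$ is exponential with rate $\theta\lambda$. Given $\tau>u$, the vector $\beta-u\mathbf e$ has the law of $\beta$. Replacing $\beta$ by $\beta-u\mathbf e$ leaves $\beta-\tau\mathbf e$ unchanged. Hence $\beta-\tau\mathbf e$ is independent of $\tau$.

Put $\xi=1\{\tau>1,\ U\le\epsilon\}$, so that $P(\xi=1)=\pi$. Let
$$S(u)=P(\tau>u\mid\xi=0)\ge(1-\epsilon)e^{-\theta\lambda u}.$$
Set $\tau'=\tau-1$ if $\xi=1$, and $\tau'=-(\theta\lambda)^{-1}\log S(\tau)$ if $\xi=0$. Given either value of $\xi$, the variable $\tau'$ is exponential with rate $\theta\lambda$. Also $\tau'+\xi\le\tau+2\epsilon/(\theta\lambda)$, because $-\log(1-\epsilon)\le2\epsilon$. Since $(\xi,\tau')$ is independent of $\beta-\tau\mathbf e$, the vector $\beta'=\beta+(\tau'-\tau)\mathbf e$ has the stated properties. □

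## 3. Exact truncation: the general case

Assumptions 1 and 2 are in force throughout this section.

For a stationary random matrix $T=(T_{ts})_{t,s\in\mathbb Z}$, put
$$\|T\|=\sum_{r\in\mathbb Z}\operatorname{ess\,sup}|T_{r0}| .$$
This norm is submultiplicative, and it bounds the norm of $T$ acting on bounded sequences. Let $\mathcal A_j$ be the set of matrices of finite norm, with finitary entries, such that $T_{ts}=0$ whenever $t$ lies in an earlier $j$-block than $s$. Then $\mathcal A_0\subset\mathcal A_1\subset\cdots$, and the matrix $A=(a_{t-s})$ belongs to $\mathcal A_0$.

The $(t,s)$ entry of a product of matrices from $\mathcal A_j$ involves only indices lying in the blocks from that of $s$ to that of $t$, however many factors there are. By (F1), $\mathcal A_j$ is therefore an algebra, and $(I-\Delta)^{-1}=\sum_n\Delta^n$ belongs to $\mathcal A_j$ whenever $\Delta\in\mathcal A_j$ and $\|\Delta\|<1$.

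Call a finitary random set $G$ *absorbing* if, for some $j$, there are $S,T\in\mathcal A_j$ such that
$$I=AS+T,\qquad T_{ts}=0\ \text{ for }t\notin G. \tag{3.1}$$
Thus the filter can produce any bounded output at the times outside $G$. The set $\mathbb Z$ is absorbing, with $S=0$ and $T=I$.

**LEMMA 3.1.** *For every absorbing $G$ and every $\epsilon>0$, there is an absorbing $G'\subset G$ with $P(0\in G')\le\epsilon$.*

PROOF. Let $S,T$ satisfy (3.1), and take $j$ so large that $S,T\in\mathcal A_j$ and Lemma 2.3 applies to all $L\ge2^j$. Fix the choices in that lemma for each triple $(L,G,s)$. Apply them in every $j$-block, with the left endpoint as origin. Let $G'$ be the union of the selected subsets. It is finitary and occupies at most a fraction $\epsilon$ of each block, so $P(0\in G')\le\epsilon$.

Use the translated sequences $v,g,e$ of (2.4) as the columns $s\in G$ of matrices $S^*,T^*,\Delta$, and let all other columns vanish. If $D$ is the diagonal indicator matrix of $G$, then
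$$D=AS^*+T^*+\Delta .$$
Only finitely many columns can occur, up to translation, so the three matrices belong to $\mathcal A_j$. Furthermore,
$$|\Delta_{ts}|\le\sum_{L\ge2^j}\sum_{i=0}^{L-1}h_L(t-s+i),\qquad\text{whence}\qquad\|\Delta\|\le\sum_{L\ge2^j}L^{-2}.$$
Choose $j$ so large that $\|\Delta\|\,\|T\|<1$. Since $T=DT$, we have $I-\Delta T=A(S+S^*T)+T^*T$. Multiplication on the right by $(I-\Delta T)^{-1}$ gives (3.1) for $G'$. □

Fix absorbing sets $\mathbb Z=G_0\supset G_1\supset\cdots$ with $P(0\in G_k)\le2^{-k}$, and corresponding matrices $S_k,T_k$. The variable $\kappa_t=\min\{k:t\notin G_k\}$ is finite and finitary.

**LEMMA 3.2.** (a) *There is a $B\in\mathcal A_0$, with zero diagonal and $\|B\|\le1/2$, such that $A(I+B)V$ is finitary for every bounded finitary process $V$.*

(b) *For every approximable process $Y$, there is an approximable process $H$ with $|H_t|\le1$ such that $Y-AH$ is finitary.*

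PROOF. (a) Put $F_0=A$. Suppose that $F_{k-1}\in\mathcal A_0$ has been defined and that its rows outside $G_{k-1}$ vanish. Write $F_{k-1}=F'_{k-1}+F''_{k-1}$, where the first term keeps the entries with $t-s\le q_k$. Define
$$B_k=-S_kF''_{k-1},\qquad F_k=T_kF''_{k-1}.$$
Choose the constant $q_k$ so large that $\|B_k\|\le2^{-k-1}$ and $q_k\ge3^j+k$, where $S_k,T_k\in\mathcal A_j$. Then $B_k$ and $F_k$ belong to $\mathcal A_0$ and vanish for $t-s\le k$. The rows of $F_k$ outside $G_k$ vanish.

The matrix $B=\sum B_k$ has zero diagonal and norm at most $1/2$. Each of its entries is a finite sum, so $B\in\mathcal A_0$.

By (3.1), $F_{k-1}+AB_k=F'_{k-1}+F_k$. Summation gives
$$A(I+B_1+\dots+B_k)=F'_0+\dots+F'_{k-1}+F_k .$$
Row $t$ of $F_k$ vanishes for $k\ge\kappa_t$. Letting $k\to\infty$, we obtain
$$(A(I+B)V)_t=\sum_{k<\kappa_t}(F'_kV)_t .$$
Each $F'_k$ is a band matrix with finitary entries, so (F1) and (F2) apply.

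(b) Put $Y^0=Y$. Suppose that $Y^{k-1}$ is approximable and vanishes outside $G_{k-1}$. Write $Y^{k-1}=\Phi^k+\Psi^k$, where $\Phi^k$ is finitary and vanishes outside $G_{k-1}$, and where $|\Psi^k_t|\le2^{-k}/(1+\|S_k\|)$. Set $H^k=S_k\Psi^k$ and $Y^k=T_k\Psi^k$. Both are approximable by (F3), and $Y^k$ vanishes outside $G_k$.

Since $|H^k_t|\le2^{-k}$, the sum $H=\sum H^k$ is approximable and bounded by 1. By (3.1), $Y^{k-1}=\Phi^k+AH^k+Y^k$. Hence $(Y-AH)_t=\sum_{k\le\kappa_t}\Phi^k_t$, which is finitary. □

We next generate the coarse parts of the innovations. When they are unbounded, they cannot simply be read off the source, because no finite window would then exclude a very large value in the remote past.

**LEMMA 3.3.** *There is a finitary i.i.d. sequence $(\hat Z_t,w_t)$, with the law given in Lemma 2.1, such that $Y_t=\sum_ra_r\hat Z_{t-r}$ is approximable.*

PROOF. Let $J=\lceil|\hat Z|\rceil$. Since $J\le|\hat Z+wU|+2$, Assumption 2 gives $E\exp\{\theta\Lambda_\ell(J)\}<\infty$ for all $\ell$. We can therefore choose nondecreasing integers $\ell_k\to\infty$ so slowly that
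$$\sum_kP(J=k)\exp\{\theta\Lambda_{\ell_k}(k)\}<\infty. \tag{3.2}$$
Choose $m_k$ with $k\sum_{r>m_k}|a_r|\le2^{-k}$, and define
$$u_k(r)=\min(1,k|a_r|)\,1\{0\le r\le m_k\},\qquad e_k(r)=\max_{0\le j\le\ell_k}u_k(r-j).$$
Then $\lambda_k=\sum_re_k(r)$ is at most $\Lambda_{\ell_k}(k)$.

For large $k$, put $\pi_k=P(J=k\mid J\le k)$ and $\epsilon_k=\pi_ke^{\theta\lambda_k}$. By (3.2) the $\epsilon_k$ are summable. Fix $k_0$ such that $P(J\le k_0)>0$, $k_0|a_0|\ge1$, and $\epsilon_k\le1/2$ for $k>k_0$.

*Construction.* Start with fresh exponential variables $\beta^{k_0}_t$ of rate $\theta$. At stage $k>k_0$, apply Lemma 2.4 once for each $s\in\mathbb Z$, with a fresh uniform variable. Apply it to the current exponential variables at the times $s\le t\le s+m_k+\ell_k$, with weights $e_k(t-s)$ and probability $\pi_k$. Call the resulting Bernoulli variable $\xi_{k,s}$, and replace the exponential variables by the new ones.

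To order these operations, take $j$ with $2^j>m_k+\ell_k$. In round $i=0,\dots,3^j-1$, treat simultaneously all $s$ lying at distance $i$ from the left endpoint of their $j$-block. The windows used in one round are disjoint. Let $\beta^k$ be the sequence left after stage $k$. Each stage has finitely many rounds, so all these variables are finitary.

Condition on the sets $M_j$. After every round, Lemma 2.4 shows that the current exponential variables are i.i.d. and independent of all Bernoulli variables produced so far. It follows that the $\xi_{k,s}$ are independent, with means $\pi_k$.

*Bound on the later stages.* Adding the inequalities of Lemma 2.4 at time $t$ gives
$$\beta^k_t+\sum_s\xi_{k,s}e_k(t-s)\le\beta^{k-1}_t+2\epsilon_k/\theta .$$
Sum these inequalities over the stages $i>k$, at time $t+j$. Since $u_i(r)\le e_i(r+j)$ for $i>k$ and $0\le j\le\ell_k$, we obtain
$$\sum_{i>k}\sum_s\xi_{i,s}u_i(t-s)\le\psi_{k,t}:=\min_{0\le j\le\ell_k}\beta^k_{t+j}+\frac2\theta\sum_{i>k}\epsilon_i. \tag{3.3}$$
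The variable $\psi_{k,t}$ is finitary. Its mean tends to zero because $\ell_k\to\infty$. Hence $\liminf_k\psi_{k,t}=0$.

Let $J_s$ be the largest $k$ with $\xi_{k,s}=1$, or $k_0$ if there is none. For $k\ge k_0$,
$$P(J_s\le k)=\prod_{i>k}(1-\pi_i)=P(J\le k).$$
Thus the $J_s$ are independent copies of $\max(J,k_0)$. Since $u_i(0)=1$, (3.3) shows that $J_s\le k$ on the event $\{\psi_{k,s}<1\}$. So $J_s$ is finitary, by (F2).

Using a fresh variable, draw $(\hat Z_s,w_s)$ from the conditional law of $(\hat Z,w)$ given $\max(J,k_0)=J_s$. This sequence is finitary and i.i.d. with the required law, and $|\hat Z_s|\le J_s$.

*Approximability.* Fix $t$ and $0<\eta<1$. Let $N$ be the first $k\ge k_0$ with $\psi_{k,t}+2^{1-k}\le\eta$. It is finite and finitary. On $\{N=k\}$, every term on the left of (3.3) is less than 1. Hence $u_i(r)=i|a_r|$ whenever $i>k$, $r\le m_i$ and $\xi_{i,t-r}=1$. From $J_s\le k+\sum_{i>k}i\xi_{i,s}$ we get
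$$\sum_{r>m_k}|a_r|J_{t-r}\le k\sum_{r>m_k}|a_r|+\psi_{k,t}+\sum_{i>k}i\sum_{r>m_i}|a_r|\le\eta .$$
Thus $Y_t$ lies within $\eta$ of the finitary variable $\sum_{r\le m_N}a_r\hat Z_{t-r}$. □

It remains to generate the fine parts. Let $\mathcal G$ be the $\sigma$-field of all source variables used so far.

**LEMMA 3.4.** *Let $B$ be as in Lemma 3.2(a), and let $H$ be a $\mathcal G$-measurable approximable process with $|H_t|\le1$. After adjoining fresh uniform variables $U_t$, one can construct a bounded finitary process $V$ with the following property. Given $\mathcal G$, the coordinates of*
$$W=(I+B)V-H$$
*are independent, and $W_t$ is uniform on $[0,w_t)$.*

PROOF. Let $Q_t(x)$ be the unique point of the lattice $w_t(U_t+\mathbb Z)$ in $[x,x+w_t)$. It is nondecreasing in $x$. Put $\mathcal G_t=\mathcal G\vee\sigma(U_s:s\le t)$. For every $\mathcal G_{t-1}$-measurable variable $h$,
$$Q_t(h)-h\ \text{ is uniform on }[0,w_t)\text{ given }\mathcal G_{t-1}. \tag{3.4}$$

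If such an $h$ is also approximable, then $Q_t(h)$ is finitary. Indeed, take finitary $h_n$ with $|h-h_n|\le1/n$. By (3.4), $h$ is almost surely not a lattice point. The finitary events $\{Q_t(h_n-1/n)=Q_t(h_n+1/n)\}$ therefore cover the space, and on the $n$th of them $Q_t(h)=Q_t(h_n)$.

We shall solve the equation $V_t=Q_t(H_t-(BV)_t)$. Start with $\underline V^0_t=-4$ and $\overline V^0_t=4$. With $B^\pm_{ts}$ denoting positive and negative parts, define
$$\overline h^n_t=H_t+\sum_{s<t}\big(B^-_{ts}\overline V^n_s-B^+_{ts}\underline V^n_s\big),\qquad\overline V^{n+1}_t=Q_t(\overline h^n_t),$$
$$\underline h^n_t=H_t+\sum_{s<t}\big(B^-_{ts}\underline V^n_s-B^+_{ts}\overline V^n_s\big),\qquad\underline V^{n+1}_t=Q_t(\underline h^n_t).$$
Since $-3\le\underline h^0_t\le\overline h^0_t\le3$, we have $[\underline V^1_t,\overline V^1_t]\subset[-4,4]$. By monotonicity, the intervals $[\underline V^n_t,\overline V^n_t]$ decrease with $n$.

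Induction and (F3) show that $\underline h^n_t$ and $\overline h^n_t$ are approximable and $\mathcal G_{t-1}$-measurable, and that $\underline V^n_t$ and $\overline V^n_t$ are finitary and $\mathcal G_t$-measurable. By (3.4) and stationarity,
$$E(\overline V^{n+1}_0-\underline V^{n+1}_0)=E(\overline h^n_0-\underline h^n_0)\le\tfrac12E(\overline V^n_0-\underline V^n_0).$$
The lengths of the intervals thus tend to zero almost surely. For $n\ge1$ these lengths are integer multiples of $w_t$, so they vanish after finitely many steps. The common endpoint $V_t$ is finitary by (F2), and it is $\mathcal G_t$-measurable.

The variable $h_t=H_t-(BV)_t$ lies in every interval $[\underline h^n_t,\overline h^n_t]$. Hence $V_t=Q_t(h_t)$. It follows that $W_t=Q_t(h_t)-h_t$ is $\mathcal G_t$-measurable and is uniform on $[0,w_t)$ given $\mathcal G_{t-1}$. Successive conditioning completes the proof. □

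**THEOREM 3.1.** *Under Assumptions 1 and 2, the linear process (1.1) is finitary. In particular, it is finitary under Assumption 1 together with (2.2) or (2.3).*

PROOF. Take $(\hat Z_t,w_t)$ and $Y=A\hat Z$ from Lemma 3.3, then $B$ and $H$ from Lemma 3.2, and finally $V$ and $W$ from Lemma 3.4. By Lemma 2.1, the variables $Z_t=\hat Z_t+W_t$ are i.i.d. with density $p$. The corresponding linear process is
$$AZ=Y+AW=(Y-AH)+A(I+B)V .$$
Both terms on the right are finitary, by Lemma 3.2. □

*Remark 3.1.* Let $R_t$ be the coding radius of $X_t$, measured from $t$. Outside an event of probability at most $2\sum_{m\ge n}P(R_0>m)$, the families $\{X_t:t\le0\}$ and $\{X_t:t>2n\}$ agree with functions of disjoint parts of the source. Thus $ER_0<\infty$ would imply absolute regularity.

Hallin and Tran (1996) discuss the Gaussian process with $a(z)=(1-z)^\nu$, where $\nu>5$ is not an integer, as an example which is not strongly mixing. That process is finitary by Theorem 3.1, but every coding of it has $ER_0=\infty$. A finite mean radius therefore cannot be added to the conclusion of the theorem.

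## 4. Concentration and kernel density estimation

Let $\{X_t\}$ be any finitary process with values in $\mathbb R^d$, and fix $q$. Let $\Gamma_t$ be fresh variables with the law of $X_0$ given $R_0>q$; if that event is null, they are not needed. Define
$$\tilde X_t=\begin{cases}X_t,&R_t\le q,\\ \Gamma_t,&R_t>q,\end{cases}\qquad\qquad D_n=\frac1n\sum_{t=1}^n1\{R_t>q\}. \tag{4.1}$$
The pair $(\tilde X_t,1\{R_t>q\})$ is a function of $\omega_{t-q},\dots,\omega_{t+q}$. Like the truncation of Hallin and Tran (1996), the process $\{\tilde X_t\}$ is finitely dependent and has the marginal law of $X_0$. Here, however, the two samples are equal except at a fraction of at most $D_n$ of the times, and $ED_n=P(R_0>q)\to0$ as $q\to\infty$.

**THEOREM 4.1.** *Let $\{X_t\}$ be finitary and $\epsilon>0$. There is a $c>0$ such that, for all large $n$,*
$$P\big(|\Phi(X_1,\dots,X_n)-E\Phi(X_1,\dots,X_n)|>\epsilon\big)\le e^{-cn} \tag{4.2}$$
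*for every measurable $\Phi$ which changes by at most $1/n$ when one argument is changed.*

PROOF. Choose $q$ with $ED_n\le\epsilon/4$, and write $\tilde\Phi=\Phi(\tilde X_1,\dots,\tilde X_n)$. Since $|\Phi-\tilde\Phi|\le D_n$,
$$|\Phi-E\Phi|\le|\tilde\Phi-E\tilde\Phi|+|D_n-ED_n|+\epsilon/2 .$$
By McDiarmid (1989), a function of $m$ independent variables with differences bounded by $\delta$ deviates from its mean by $u$ or more with probability at most $2\exp\{-2u^2/(m\delta^2)\}$. Apply this to $\tilde\Phi$ and to $D_n$, with $m=n+2q$, $\delta=(2q+1)/n$ and $u=\epsilon/4$. □

**THEOREM 4.2.** *Let $\{X_t\}$ be finitary with marginal density $f$ on $\mathbb R^d$. Let $K$ be any probability density on $\mathbb R^d$, let $b_n\to0$ and $nb_n^d\to\infty$, and put*
$$f_n(x)=(nb_n^d)^{-1}\sum_{t=1}^nK((x-X_t)/b_n).$$
*For every $\epsilon>0$ there is a $c>0$ such that, for all large $n$,*
$$P\Big(\int|f_n-f|>\epsilon\Big)\le e^{-cn}. \tag{4.3}$$

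PROOF. Let $g_n$ be the same estimator computed from the $\tilde X_t$. Whatever the kernel and the bandwidth, $\int|f_n-g_n|\le2D_n$.

Splitting the times modulo $2q+1$ writes $g_n$ as a convex combination of estimators based on i.i.d. samples from $f$, with sizes asymptotic to $n/(2q+1)$. Devroye (1983) proved that, for i.i.d. samples and arbitrary densities $f$ and $K$, the stated bandwidth conditions make the expected $L_1$ error tend to zero. Hence
$$\limsup_nE\int|f_n-f|\le2P(R_0>q)$$
for every $q$, so this upper limit is zero. Now apply Theorem 4.1 to $\frac12\int|f_n-f|$. □

Under Assumptions 1 and 2, Theorem 4.2 applies to the linear process itself. It also applies to the vectors $(X_t,\dots,X_{t+d-1})$, which have a density because $a_0\ne0$.

*Remark 4.1.* Assumption 1 cannot be replaced by the existence of a marginal density. Take $a_r=2^{-r}$ and fair Bernoulli innovations, as in Andrews (1984). Then $X_0$ is uniformly distributed and is a function of $X_{2q+1}$. If the process were finitary, this pair would coincide with positive probability, for large $q$, with the independent pair $(\tilde X_0,\tilde X_{2q+1})$. This is impossible.

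## 5. Necessity: the monotone, polynomial and exponential cases

We return to (1.1). From now on Assumption 1 is in force, but Assumption 2 is not. Convergence of the series implies that $a_r\to0$. Consider the following properties.

(i) The process is finitary.

(ii) The conclusion of Theorem 4.1 holds.

(iii) The conclusion of Theorem 4.2 holds, with $d=1$, for every admissible kernel and bandwidth sequence.

(iv) It holds for at least one admissible kernel and bandwidth sequence.

We know that (i) implies the other three.

**LEMMA 5.1.** *Each of* (i)–(iv) *implies the following. For every $\delta>0$ there are $M,c>0$ such that, for all large $n$,*
$$P\big(\#\{1\le t\le n:|X_t|>M\}\ge\delta n\big)\le e^{-cn}. \tag{5.1}$$

PROOF. Choose $M>1$ with $P(|X_0|>M-1)\le\delta/4$. Under (ii), apply (4.2) to the proportion of observations outside $[-M,M]$.

Under (iv), we have $\int_{|u|\le1/b_n}K\ge1/2$ for large $n$. The event in (5.1) then forces $\int_{|x|>M-1}f_n\ge\delta/2$, and hence $\int|f_n-f|\ge\delta/4$. □

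The next lemma measures the effect of a single large innovation.

**LEMMA 5.2.** *Suppose that the conclusion of Lemma 5.1 holds. Suppose also that, for some $\delta>0$ and all large $n$, at least $4\delta n$ of the indices $1\le r\le n$ satisfy $|a_r|\ge\alpha_n>0$. Then $P(|Z_0|>C/\alpha_n)\le2e^{-cn}$ for some $C,c>0$ and all large $n$.*

PROOF. The variables $X_t-a_tZ_0$ are jointly independent of $Z_0$ and form a tight family. Choose $M'$ which each of them exceeds in modulus with probability at most $\delta$. With probability at least $1/2$, this happens for at most $2\delta n$ of the times $1\le t\le n$. If in addition $|Z_0|>(M+M')/\alpha_n$, the event in (5.1) occurs. □

For slowly decreasing coefficients, one must also take account of many innovations acting together.

**ASSUMPTION 3.** There are $r_0$ and $0<\kappa\le1$ such that the $a_r$ with $r\ge r_0$ are all nonnegative or all nonpositive, and satisfy $|a_r|\ge\kappa\bar a_r$.

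Every eventually monotone sequence tending to zero satisfies this assumption.

**LEMMA 5.3.** *Under Assumption 3, the conclusion of Lemma 5.1 implies (2.2).*

PROOF. Changing the signs of both $a$ and $Z$ if necessary, assume that $a_r\ge0$ for $r\ge r_0$. Choose $M$ and $c$ so that (5.1) holds with $\delta=1/2$ and $P(|X_0|>M)\le1/16$. Put $\Theta=4M/\kappa+3$, and choose $x_0$ with $P(Z_0>x_0)=1/32$. We claim that, for $y>0$,
$$\tau:=P(Z_0>x_0+y)\le e^{-cD}\quad\text{for every integer }D>16r_0\text{ with }\Theta D<\bar\Lambda(y). \tag{5.2}$$
We may assume that $\tau>0$.

Let $\phi(r)=\min(1,y\bar a_r)$, and choose $m\ge1$ with $\sum_{r<(m+2)D}\phi(r)\ge\Theta D$. Let $n$ be a large multiple of $D$, and let $\mathcal S$ be the set of multiples of $D$ in $[-(m+1)D,n]$.

Call a time $t\in[1,n]$ *good* if its residue modulo $D$ is at least $r_0$. At least $15n/16$ times are good. For good $t$, all coefficients $a_{t-s}$ with $s\in\mathcal S$ are nonnegative. The lags $t-s$ include one point from each interval $[iD,(i+1)D)$ with $1\le i\le m$. Since $\phi$ is nonincreasing,
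$$y\sum_{s\in\mathcal S}a_{t-s}\ge\frac\kappa D\sum_{2D\le r<(m+2)D}\phi(r)\ge\kappa(\Theta-2)>4M. \tag{5.3}$$

For each $s\in\mathcal S$ with $Z_s\le x_0+y$, replace $Z_s$ by an independent draw from its law conditioned on $(x_0+y,\infty)$. The resulting linear process $X'$ has the law of $X$ given the event that $Z_s>x_0+y$ for all $s\in\mathcal S$. That event has probability $\tau^{n/D+m+2}$. For good $t$,
$$X'_t-X_t\ge y\sum_{s\in\mathcal S}a_{t-s}1\{Z_s\le x_0\}.$$
By Markov's inequality, the right side is at least half of the left side of (5.3) with probability at least $15/16$. Hence $P(X'_t\le M)\le1/8$ for good $t$.

The expected proportion of times $t\le n$ with $X'_t\le M$ is thus less than $1/4$. With probability at least $1/2$, therefore, at least half of the $X'_t$ exceed $M$. By (5.1),
$$\tfrac12\,\tau^{n/D+m+2}\le e^{-cn}.$$
Letting $n\to\infty$ proves (5.2).

If $\sum\bar a_r=\infty$, then (5.2) gives $\tau=0$ for every $y>0$, contrary to the choice of $x_0$. So $\bar\Lambda$ is finite and continuous, and (5.2) yields
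$$P(Z_0>x_0+y)\le C\exp\{-c\bar\Lambda(y)/\Theta\},\qquad y>0.$$
Consequently $\bar\Lambda((Z_0-x_0)^+)$ has an exponential moment. The same argument applies to $-Z$ and $-X$. Subadditivity of $\bar\Lambda$ now gives (2.2). □

**THEOREM 5.1.** *Under Assumptions 1 and 3, each of* (i)–(iv) *is equivalent to*
$$E\exp\Big\{\theta\sum_{r=0}^\infty\min(1,|a_rZ_0|)\Big\}<\infty\quad\text{for some }\theta>0. \tag{5.4}$$

PROOF. Assumption 3 gives $\Lambda\le\bar\Lambda\le r_0+\Lambda/\kappa$, so (5.4) is equivalent to (2.2). Sufficiency follows from Theorems 3.1, 4.1 and 4.2. Necessity follows from Lemmas 5.1 and 5.3. □

**THEOREM 5.2.** *Let Assumption 1 hold.*

(a) *Suppose that $cr^{-\gamma}\le|a_r|\le Cr^{-\gamma}$ for large $r$, where $\gamma>1$. Then each of* (i)–(iv) *holds if and only if $E\exp(\theta|Z_0|^{1/\gamma})<\infty$ for some $\theta>0$.*

(b) *Suppose that $a(z)$ is rational, is not a polynomial, and has no pole in $|z|\le1$. Then each of* (i)–(iv) *holds if and only if $E|Z_0|^\theta<\infty$ for some $\theta>0$.*

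PROOF. As $x\to\infty$, we have $\bar\Lambda(x)=O(x^{1/\gamma})$ in (a) and $\bar\Lambda(x)=O(\log x)$ in (b). The moment conditions thus imply (2.2), and Theorem 3.1 applies.

For necessity in (a), use Lemma 5.2 with $\alpha_n=cn^{-\gamma}$.

In (b), the coefficients eventually obey a linear recursion of some order $m$ with an invertible companion matrix, and they are not eventually zero. Hence there is a $\rho\in(0,1)$ such that any $m$ consecutive large indices include an $r$ with $|a_r|\ge\rho^r$. Lemma 5.2 with $\alpha_n=\rho^n$ then gives a polynomial bound on the tail of $|Z_0|$. □

**THEOREM 5.3.** *Let Assumption 1 hold, and let $E|Z_0|<\infty$. The process (1.1) is finitary for every absolutely summable sequence $\{a_r\}$ if and only if $Ee^{\theta|Z_0|}<\infty$ for some $\theta>0$.*

PROOF. Sufficiency is part of Theorem 3.1. Suppose that there is no exponential moment. Choose integers $n_j\ge4^j$ with $P(|Z_0|>n_j)\ge\exp(-4^{-j}n_j)$, and put
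$$a_r=\sum_{j\ge1}2^{-j}n_j^{-1}1\{r<n_j\},\qquad r\ge0.$$
This sequence is nonincreasing and summable, and $\Lambda(n_j)\ge2^{-j}n_j$. The expectation in (5.4) is therefore at least $\exp\{n_j(\theta2^{-j}-4^{-j})\}$ for all $j$. It is infinite for every $\theta>0$, and Theorem 5.1 applies. □

*Remark 5.1.* For the fractional filter $a(z)=(1-z)^{-d}$ with noninteger $d$, we have $a_r\sim r^{d-1}/\Gamma(d)$. Under Assumption 1, the process is never finitary if $0<d<1/2$. If $d<0$, it is finitary exactly when $|Z_0|^{1/(1-d)}$ has an exponential moment.

*Remark 5.2.* Take $a_r=(r+1)^{-5}$ and Student innovations with five degrees of freedom. The process is absolutely regular by Pham and Tran (1985), and it is not finitary by Theorem 5.2. Together with Remark 3.1, this shows that neither property implies the other, even within the class of processes studied by Hallin and Tran (1996).

*Remark 5.3.* We have not obtained a necessary and sufficient condition for arbitrary oscillating coefficients. Two-sided filters, densities without a lower semicontinuous version, and upper bounds for the tail of the coding radius are also left open.
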